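# The Limits of Score-Based Allocations for Multi-objective Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SCORE allocation samples each non-Pareto system in inverse proportion to a score computed from that system and the Pareto systems alone. We determine how good any allocation of this form can be on finite problems. We consider static allocations for independent normal systems with known parameters. The *loss* of a score is the factor by which its misclassification decay rate falls short of the optimal rate, after the Pareto allocations have been optimized exactly.

With $N\ge2$ non-Pareto systems and unrestricted covariances, every score has worst-case loss at least $(1+\sqrt N)/2$, even with two Pareto systems and two independent objectives. A new discounted score attains this bound to within an additive $1/3$, for any number of objectives. When all covariance eigenvalues lie within a factor $\kappa$ of each other and there are two objectives, the original SCORE has worst-case loss $\Theta(\sqrt\kappa)$, and the best score has worst-case loss $\Theta(\sqrt{\min\{N,\kappa\}})$. For fixed $d\ge3$ objectives, the worst-case loss of SCORE has order between $\kappa^{d/(d+2)}$ and $\kappa^{(d+1)/(d+3)}$.

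Additional Key Words and Phrases: ranking and selection, Pareto set, simulation budget allocation, lower bounds

## 1 INTRODUCTION

In multi-objective ranking and selection, a simulation budget is divided among finitely many systems in order to identify those with non-dominated mean vectors, called the Pareto systems. Under a fixed division of the budget, the probability of misclassification decays exponentially. The division with the best decay rate solves a concave program that couples all of the systems.

The SCORE allocation of Feldman and Hunter [2018] removes most of this coupling. Each non-Pareto system receives a score, its squared standardized distance to the Pareto frontier, and is sampled in inverse proportion to it. Only the Pareto allocations remain to be optimized. Their Theorem 4.9 shows that these proportions become optimal as the number of non-Pareto systems grows. It assumes a fixed Pareto set, bounded and separated means, bounded covariance eigenvalues, and evenness conditions. It does not bound the loss on a given problem, and it leaves open whether another score would do better outside that limit.

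### 1.1 Questions Answered

We first ask, *how well can any score perform?* We allow the score of a system to be an arbitrary function of its own distribution, the distributions of all Pareto systems, and the number $N$ of non-Pareto systems. For normal systems with unrestricted covariances and $N\ge2$, the smallest achievable worst-case loss lies between

$$\frac{1+\sqrt N}{2}\qquad\text{and}\qquad\frac{1+\sqrt N}{2}+\frac13 .$$

The obstruction appears as soon as there are two Pareto systems. A non-Pareto system can then be excluded either by sampling it or by sampling a Pareto system. The second expense can be shared with other non-Pareto systems, and a score cannot tell whether anyone will share it.

We then ask, *how well does the original score perform?* The answer depends on the ratio $\kappa$ between the largest and smallest covariance eigenvalues in the problem. With two objectives the loss is at most $16\sqrt\kappa$, whatever the number and location of the systems. This order is attained by four systems with unit variances and a common correlation. In particular, SCORE can be arbitrarily worse than equal allocation.

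Finally we ask, *is the square root special to two objectives?* It is. Table 1 collects the results.

Table 1. Worst-case loss for normal systems, $N\ge 2$, with exactly optimized Pareto allocations.

| Score | Problems | Lower bound | Upper bound |
|---|---|---|---|
| Best possible | $d\ge2$, given $N$ | $(1+\sqrt N)/2$ | $(1+\sqrt N)/2+1/3$ |
| Best possible | $d=2$, given $N,\kappa$ | $\sqrt{\min\{N,\kappa\}}/26$ | $16\sqrt{\min\{N,\kappa\}}$ |
| SCORE | $d=2$, given $\kappa$ | $\sqrt\kappa/17$ | $16\sqrt\kappa$ |
| SCORE | $d\ge3$, given $\kappa$ | $c_d\,\kappa^{d/(d+2)}$ | $C_d\,\kappa^{(d+1)/(d+3)}$ |

### 1.2 Other Relevant Work

Rate-optimal allocation goes back to Glynn and Juneja [2004]. Pasupathy et al. [2015] introduced SCORE for stochastically constrained problems. The closest works to ours are Feldman and Hunter [2018] and its extension to three or more objectives by Applegate et al. [2020]. These papers support particular scores through limits and experiments. We know of no earlier lower bound covering all scores.

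In the bandit literature, Auer et al. [2016] bound the complexity of Pareto set identification in terms of gaps. Crepon et al. [2024] and Kone et al. [2025] give asymptotically optimal fixed-confidence procedures for normal systems with identity and common covariance, respectively. Those procedures target the fully coupled allocation problem, so our lower bounds do not apply to them.

The idea that ignorance of other users of a shared resource costs a square root is familiar from universal set cover [Jia et al. 2005; Grandoni et al. 2013]. Our discounted score uses a rent-or-buy balance in the spirit of Karlin et al. [1988]. In universal set cover, each element commits to a covering set. Here a system commits only to a weight, and both the shared resources and the common scale of the weights are optimized afterwards.

*Remark 1.* Our results concern the static allocations that sequential procedures target. The error rates of the procedures themselves are a separate matter [Li and Wan 2026].

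## 2 PROBLEM SETTING AND FORMULATION

This section defines the allocation problem and the class of score rules. Proofs of the results in Sections 3–6 appear in the appendices.

### 2.1 Problem Statement

There are $r$ systems with means $\mu_k\in\mathbb R^d$, $d\ge2$, and all objectives are minimized. The Pareto set is $\mathcal P$, with $p=|\mathcal P|$ and $N=r-p\ge1$. We use $i,i'$ for Pareto systems and $j$ for non-Pareto systems. Vector inequalities, weak or strict, hold in every coordinate.

Apart from ties, a configuration $x=(x_1,\dots,x_r)$ of sample means has the wrong Pareto set exactly when it lies in one of the sets

$$\mathcal M_0=\{x: x_{i'}\le x_i\text{ for some }i\ne i'\in\mathcal P\},\qquad \mathcal M_j=\{x:\text{no }i\in\mathcal P\text{ has }x_i<x_j\}.$$

This is the usual split into exclusion and inclusion errors [Feldman and Hunter 2018; Crepon et al. 2024]. Let $\Sigma_k$ be the covariance matrix of system $k$. For $n\in[0,\infty)^r$, define

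$$Q_k(y)=(y-\mu_k)^\top\Sigma_k^{-1}(y-\mu_k),\qquad F_n(x)=\sum_k n_kQ_k(x_k).$$

Let $R_0(n)$ and $R_j(n)$ be the infima of $F_n$ over $\mathcal M_0$ and $\mathcal M_j$. Under the assumptions of §2.3, sampling in proportions $\alpha$ gives the decay rate

$$z(\alpha)=\tfrac12\min\{R_0(\alpha),\ \min_jR_j(\alpha)\}.$$

For $d=2$, this is the rate in Theorem 3.4 of Feldman and Hunter [2018].

Each $R$ is an infimum of nonnegative linear functions of $n$. It is therefore nondecreasing, concave, upper semicontinuous, and positively homogeneous. Moreover, $R_0$ involves only the Pareto allocations, and $R_j$ involves only these and $n_j$.

Call $n$ *feasible* if $R_0(n)\ge1$ and $R_j(n)\ge1$ for all $j$. Write $|n|=\sum_kn_k$, and let $T^*$ be the least feasible total. By homogeneity, the optimal rate is $z^*=1/(2T^*)$.

**Definition 2.1.** A *score rule* assigns to each non-Pareto system a weight $w_j>0$, the reciprocal of its score. The weight is a function of $N$, $(\mu_j,\Sigma_j)$, and $(\mu_i,\Sigma_i)_{i\in\mathcal P}$. The *loss* of the rule on a problem is $T(w)/T^*$, where

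$$T(w)=\inf\{|n|: n\text{ is feasible and, for some }t>0,\ n_j=tw_j\text{ for all }j\notin\mathcal P\}.$$

Equivalently, the loss is $z^*$ divided by the best rate among allocations whose non-Pareto part is proportional to $w$.

### 2.2 Terminology and Notational Conventions

Let $\mathcal U=\{y:\mu_i<y\text{ for some }i\in\mathcal P\}$ be the dominated region. *SCORE* denotes the rule with weights

$$u_j=\Big(\inf_{y\notin\mathcal U}Q_j(y)\Big)^{-1}.$$

In the notation of Feldman and Hunter, $u_j=1/(2\mathbb S_j)$. Their implementation also drops some constraints when it chooses the Pareto allocations. Our lower bounds apply to that implementation, while our upper bounds require all constraints to be kept.

The *condition number* of a problem is $\max_k\lambda_{\max}(\Sigma_k)/\min_k\lambda_{\min}(\Sigma_k)$. We write $\mathbf 1$ for the vector of ones and $\sigma_{kc}^2$ for the variance of system $k$ on objective $c$. The ellipsoid $\mathcal E_k(t)=\{y:tQ_k(y)<1\}$ has half-width $\sigma_{kc}/\sqrt t$ in coordinate $c$.

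### 2.3 Assumptions

The following assumptions hold throughout.

**Assumption 1.** Replications are independent within and across systems. Those of system $k$ are normal with mean $\mu_k$ and positive definite covariance $\Sigma_k$.

**Assumption 2.** The Pareto means are distinct, and every non-Pareto mean lies in $\mathcal U$.

These assumptions ensure $T^*<\infty$. We use three elementary facts repeatedly.

**Lemma 2.2.**

*(a) $\mathcal E_j(u_j)\subset\mathcal U$, and $R_j(n)\ge1$ implies $n_j\ge u_j$.*

*(b) If $\mathcal M_0$ or $\mathcal M_j$ is disjoint from $\prod_k\mathcal E_k(n_k)$, then the corresponding $R(n)$ is at least $1$.*

*(c) If $\sum_ka_k^\top\mu_k=\Delta>0$ and $\sum_ka_k^\top x_k\le0$, then $F_n(x)\ge\Delta^2\big/\sum_k(a_k^\top\Sigma_ka_k/n_k)$.*

*Proof.* The inclusion in (a) is the definition of $u_j$. Moving only system $j$ to a point outside $\mathcal U$ gives an element of $\mathcal M_j$, so $R_j(n)\le n_j/u_j$. For (b), $F_n(x)<1$ forces each of its terms below $1$. Part (c) is the Cauchy–Schwarz inequality. □

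## 3 A LOWER BOUND FOR EVERY SCORE

With one Pareto system, SCORE has loss at most $2$. Indeed, in that case

$$R_j(n)=\min_c\frac{(\mu_{jc}-\mu_{1c})^2}{\sigma_{jc}^2/n_j+\sigma_{1c}^2/n_1}.$$

If $n^*$ is optimal, the choice $n_j=2u_j$ and $n_1=2n_1^*$ is feasible and costs at most $2T^*$. A second Pareto system rules out any constant bound, for any score.

**Theorem 3.1.** *Let $d\ge2$ and $N\ge2$. For every score rule, the supremum of the loss over problems with $N$ non-Pareto systems is at least $(1+\sqrt N)/2$. This remains true if $p=2$, all covariance matrices are diagonal, and the non-Pareto systems share one covariance matrix.*

In the construction, a non-Pareto system imposes a constraint close to $n_j+n_2/\sqrt N\ge1$, in suitable units. A lone system should meet it through $n_j$, whereas a crowd should meet it through $n_2$. Either situation by itself can be handled by rescaling the weights. We therefore put a crowd and a lone system in the same problem, at two scales where the rule does not favor the lone system.

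## 4 THE DISCOUNTED SCORE ALLOCATION

SCORE evaluates a system as if samples from the Pareto systems were free. We instead charge a small price for them. Let $\tau=1+2\sqrt N$, and define the *discounted score rule* by the weights

$$b_j=\min\Big\{n_j+\frac1\tau\sum_{i\in\mathcal P}n_i:\ R_j(n)\ge1,\ n\ge0\Big\}.\tag{1}$$

Each weight is the value of a separate convex program in $p+1$ variables.

**Theorem 4.1.** *On every problem, for any $d$ and $p$, the discounted score rule has loss at most*

$$\frac{(1+\sqrt N)^2}{1+2\sqrt N}\ \le\ \frac{1+\sqrt N}{2}+\frac13 .$$

Theorems 3.1 and 4.1 determine the best worst-case loss to within $1/3$. The next result shows that the discount preserves the limiting optimality that motivates SCORE.

**Proposition 4.2.** *Fix the Pareto systems and let $N\to\infty$. Suppose that all covariance eigenvalues and all $u_j$ stay in a compact subset of $(0,\infty)$. Then $b_j/u_j=1+O(N^{-1/4})$ uniformly in $j$, and the discounted score rule has loss $1+O(N^{-1/4})$.*

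These hypotheses follow from Assumptions 5–7 of Feldman and Hunter [2018].

*Remark 2.* The proof of Theorem 4.1 uses only the properties of $R_0$ and $R_j$ listed in §2.1. It therefore also covers the non-normal bi-objective rates in Section 3 of Feldman and Hunter [2018], with $R_j$ the minimum of system $j$'s phantom Pareto rates.

## 5 THE LOSS OF SCORE WITH TWO OBJECTIVES

The problems used for Theorem 3.1 have large condition numbers. Bounding the condition number gives SCORE a guarantee that needs no limit, separation, or evenness condition.

**Theorem 5.1.** *If $d=2$ and the condition number is at most $\kappa$, then SCORE has loss at most $16\sqrt\kappa$.*

The proof uses the fact that two systems tied on one of two objectives are comparable. As a result, controlling exclusion errors already locates each Pareto system more precisely than the gaps to its neighbors. Each non-Pareto system then needs extra samples from at most two Pareto systems.

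Correlation alone makes the order $\sqrt\kappa$ necessary.

**Theorem 5.2.** *Let $\kappa\ge1$. Consider problems with $d=p=2$ in which every system has unit variances and correlation $\rho=-(\kappa-1)/(\kappa+1)$, so that the condition number is $\kappa$.*

*(a) On some such problem with four systems, SCORE has loss at least $\sqrt\kappa/17$.*

*(b) For every $N\ge2$ and every score rule, some such problem with $N$ non-Pareto systems gives loss at least $\sqrt{\min\{N,\kappa\}}/26$.*

Equal allocation never loses more than a factor $r$, since $T^*\mathbf 1$ is feasible. By part (a), its rate can therefore exceed that of SCORE by an arbitrarily large factor.

Using SCORE when $\kappa\le N$, and the discounted rule otherwise, matches part (b).

**Corollary 5.3.** *Over bi-objective problems with $N\ge2$ non-Pareto systems and condition number at most $\kappa$, the best worst-case loss of a score rule lies between $\sqrt{\min\{N,\kappa\}}/26$ and $16\sqrt{\min\{N,\kappa\}}$.*

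## 6 THE LOSS OF SCORE WITH THREE OR MORE OBJECTIVES

With a third objective, Pareto systems can pass one another without becoming comparable. One non-Pareto system may then depend on many imprecisely estimated Pareto systems.

**Theorem 6.1.** *For each $d\ge3$ there are constants $c_d,C_d>0$ such that, for all $\kappa\ge1$, the supremum of the loss of SCORE over problems with condition number at most $\kappa$ lies between*

$$c_d\,\kappa^{d/(d+2)}\qquad\text{and}\qquad C_d\,\kappa^{(d+1)/(d+3)}.$$

*The lower bound uses two non-Pareto systems and a Pareto set that grows with $\kappa$.*

Thus no bound of order $\sqrt\kappa$ holds for any $d\ge3$, and the exponent tends to $1$ as $d$ grows.

## 7 CONCLUDING REMARKS

Changing the score can replace an unbounded loss by a loss of about $\sqrt N/2$. Any substantial further improvement in the worst case requires the relative allocations of non-Pareto systems to depend on the other non-Pareto systems. Our examples use extreme correlations or variance ratios, so they are consistent with the good numerical performance reported for SCORE. We have not closed the additive gap between Theorems 3.1 and 4.1, or determined the exact exponent in Theorem 6.1.

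## SUPPLEMENTARY MATERIALS

Appendices A–F contain the proofs. Throughout, $n^*$ is an optimal feasible allocation, $X=\sum_{i\in\mathcal P}n_i^*$, and $Y=\sum_{j\notin\mathcal P}n_j^*$. Multiplying all covariances by one constant leaves every loss of SCORE and of the discounted rule unchanged. In Appendices C, D, and F we therefore take the eigenvalues to lie in $[1,\kappa]$.

## A PROOF OF THEOREM 3.1

### A.1 Corner Problems

Call the first two objectives $g$ and $h$. A *corner problem* has Pareto means $\mu_1=(-2,0)$ and $\mu_2=(0,-2)$, and non-Pareto means in $(0,1]\times[-1,1]$. If $d>2$, append independent unit-variance objectives with mean $0$ for the Pareto systems and mean $1$ for the others.

The set $\mathcal M_j$ is the union, over pairs of objectives $(c_1,c_2)$, of the sets $\{x_{jc_1}\le x_{1c_1},\ x_{jc_2}\le x_{2c_2}\}$. Define

$$K_j(n)=\inf\{F_n(x): x_{jh}\le x_{1h},\ x_{jg}\le x_{2g}\}.$$

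Every other piece of $\mathcal M_j$, and every piece of $\mathcal M_0$, requires closing a gap of at least $1$ between two systems on one objective. Let $V$ bound all variances. Lemma 2.2(c) gives the second of the following facts, and the first is immediate.

- Every feasible $n$ has $K_j(n)\ge1$ for all $j$.
- If $K_j(n)\ge1$ for all $j$, then $n+2V\mathbf 1$ is feasible.

Because $\mu_{1h}=\mu_{2g}=0$, multiplying $(\mu_{jg},\mu_{jh})$ by $t>0$ multiplies $K_j$ by $t^2$.

Now fix a score rule, $N\ge2$, the Pareto covariances, a vector $\mu\in(0,1]\times[-1,1]$, a covariance $\Sigma$, and $q>1$. A system of *type* $\ell\in\{0,1,\dots\}$ has $(g,h)$-mean $q^{-\ell/2}\mu$ and covariance $\Sigma$. Its weight $w_\ell$ does not depend on which other types are present.

**Lemma A.1.** *Suppose the loss is bounded over corner problems with $N$ systems of these types. Then for every $\varepsilon>0$, infinitely many $\ell$ satisfy*

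$$w_{\ell+1}\le(1+\varepsilon)\,q\,w_\ell.\tag{2}$$

*Proof.* Take one system of type $0$ and $N-1$ of type $\ell$. By the scaling of $K_j$, we have $T^*=O(q^\ell)$. By Lemma 2.2(a), the type $0$ system needs an allocation of at least some fixed $u>0$, so $T(w)\ge u\,w_\ell/w_0$. Hence $w_\ell/q^\ell$ is bounded. If (2) failed for all large $\ell$, this sequence would diverge. □

### A.2 The Construction

Let $M=\sqrt N$, $q=1+M$, and $\eta\in(0,1)$. On the first two objectives, take

$$\mu=(1,1),\quad\Sigma=\operatorname{diag}(\eta^2,1),\quad\Sigma_1=\operatorname{diag}(1,\eta^2),\quad\Sigma_2=\operatorname{diag}(M,1).$$

The objectives separate, so a system $j$ of type $\ell$ has

$$q^\ell K_j(n)=\Big(\frac{\eta^2}{n_j}+\frac M{n_2}\Big)^{-1}+\Big(\frac1{n_j}+\frac{\eta^2}{n_1}\Big)^{-1}\le\frac{n_2}M+n_j.\tag{3}$$

If the loss is unbounded on these problems, we are done. Otherwise choose $\ell$ satisfying (2). Take $N-1$ systems of type $\ell$ and one system $B$ of type $\ell+1$.

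*Cost under the rule.* By (2), each type $\ell$ system receives at least $n_B/((1+\varepsilon)q)$. Since $1+(N-1)/q=M$, applying (3) to $B$ shows that every feasible allocation following the rule satisfies

$$|n|\ge n_2+\frac{Mn_B}{1+\varepsilon}\ge\frac{Mq^{\ell+1}}{1+\varepsilon}.$$

*Optimal cost.* Set $n_2=n_B=M$, and give $\eta$ to each of the other $N$ systems. By (3), each type $\ell$ system has $q^\ell K_j\ge1/(1+\eta)$. Also,

$$q^{\ell+1}K_B=\frac1{1+\eta^2/M}+\frac M{1+M\eta}\ge\frac q{1+M\eta}.$$

Multiplying this allocation by $(1+M\eta)q^\ell$ makes every $K_j\ge1$. Hence

$$T^*\le(1+M\eta)(2M+N\eta)\,q^\ell+O(1).$$

Let $\ell\to\infty$ along indices satisfying (2), and then let $\varepsilon,\eta\to0$. The lower bound on the loss tends to $q/2$. □

## B PROOF OF THEOREM 4.1

Let $\gamma=(1+\sqrt N)^2/(1+2\sqrt N)$. Direct calculation gives

$$\gamma=\frac{(1+\tau)^2}{4\tau}=1+\frac N\tau=\frac{1+\sqrt N}2+\frac14+\frac1{4\tau}.\tag{4}$$

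Since $\tau\ge3$, the displayed inequality in the theorem follows.

Let $\pi^*$ be the Pareto part of $n^*$. Let $(m_j,\pi^j)$ attain the minimum in (1), so that $b_j=m_j+|\pi^j|/\tau>0$. For each $j$ we define a vector $y^j$ of extra Pareto samples.

*Case 1: $b_j\ge n_j^*$.* Put $y^j=0$. Then $R_j(b_j,\pi^*)\ge1$ by monotonicity. Since $(n_j^*,\pi^*)$ is admissible in (1), we also have $b_j\le n_j^*+X/\tau$.

*Case 2: $b_j<n_j^*$.* Put

$$\theta=\frac{b_j-m_j}{n_j^*-m_j}\in[0,1),\qquad y^j=(1-\theta)\pi^j.$$

The vector $(b_j,\pi^*+y^j)$ is at least $\theta(n_j^*,\pi^*)+(1-\theta)(m_j,\pi^j)$. Concavity and monotonicity give $R_j(b_j,\pi^*+y^j)\ge1$. Since $|\pi^j|=\tau\theta(n_j^*-m_j)$,

$$b_j+|y^j|=m_j+(n_j^*-m_j)\big(\theta+\tau\theta(1-\theta)\big)\le\gamma n_j^*.$$

Here we used that the quadratic in $\theta$ has maximum $(1+\tau)^2/(4\tau)=\gamma\ge1$.

Allocate $b_j$ to each non-Pareto system and $\pi^*+\sum_jy^j$ to the Pareto systems. This allocation is feasible. By (4), its total is at most $(1+N/\tau)X+\gamma Y=\gamma T^*$. □

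## C PROOF OF PROPOSITION 4.2

Let $x\in\mathcal M_j$. Let $t=\max_{i\in\mathcal P}\|x_i-\mu_i\|_\infty$, attained at $i$. Then $x_j-t\mathbf 1\notin\mathcal U$ and $Q_i(x_i)\ge t^2/\kappa$. The triangle inequality gives

$$\sqrt{Q_j(x_j)}+\sqrt{d\kappa\,Q_i(x_i)}\ge u_j^{-1/2}.$$

By Cauchy–Schwarz, $F_n(x)\ge u_j^{-1}(1/n_j+d\kappa/n_i)^{-1}$. So for any $\delta>0$, we have $R_j(n)\ge1$ whenever

$$n_j\ge(1+\delta)u_j\quad\text{and}\quad n_i\ge d\kappa(1+1/\delta)u_j\ \text{ for all }i\in\mathcal P.\tag{5}$$

Take $\delta=N^{-1/4}$. Lemma 2.2(a) and (5) give

$$1\le b_j/u_j\le1+\delta+pd\kappa(1+1/\delta)/\tau=1+O(N^{-1/4}).$$

Now set $n_j=(1+\delta)b_j$, and give each Pareto system a sufficiently large constant times $N^{1/4}$. Then (5) holds for all $j$, and $R_0\ge1$. The total is $(1+O(N^{-1/4}))\sum_ju_j$, while $T^*\ge\sum_ju_j$. □

## D PROOF OF THEOREM 5.1

### D.1 A Margin Estimate for Any Number of Objectives

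Let $s\ge1$ and set $n_j=4su_j$ for all $j$. By Lemma 2.2(a), this costs at most $4sY$. We will give each Pareto system at least $n_i^*$. Then $R_0\ge1$, and $R_j\ge1$ whenever $4su_j\ge n_j^*$. Call the remaining systems *deficient*. They satisfy

$$u_j<n_j^*/(4s).\tag{6}$$

Fix a deficient $j$. Put $\mathcal E=\mathcal E_j(4su_j)$ and $a=1/(2\sqrt{du_j})$. For $x\in\mathcal E$,

$$\sqrt{Q_j(x-a\mathbf 1)}<\frac1{2\sqrt{su_j}}+a\sqrt d\le\frac1{\sqrt{u_j}}.$$

By Lemma 2.2(a),

$$\text{every }x\in\mathcal E\text{ has some }i\in\mathcal P\text{ with }\mu_i<x-a\mathbf 1.\tag{7}$$

Each coordinate projection of $\mathcal E$ is an open interval of length at most

$$\sqrt{\kappa/(su_j)}=2a\sqrt{d\kappa/s}.\tag{8}$$

By Lemma 2.2(b), we obtain $R_j\ge1$ once every $x\in\mathcal E$ has a Pareto ellipsoid $\mathcal E_i(n_i)$ lying strictly below it.

### D.2 Two Objectives

Take $d=2$ and $s=\sqrt\kappa$. Start with $n_i=16sn_i^*$, which is positive by feasibility of $n^*$. Let $e_{ic}=\sigma_{ic}/\sqrt{16sn_i^*}$ be the resulting half-widths.

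Under $n^*$, the cheapest way to move system $i$ alone into a tie with $i'$ on objective $c$ costs $n_i^*(\mu_{ic}-\mu_{i'c})^2/\sigma_{ic}^2$. With two objectives, the resulting configuration lies in $\mathcal M_0$. Therefore

$$|\mu_{ic}-\mu_{i'c}|\ge\sigma_{ic}/\sqrt{n_i^*}=4\sqrt s\,e_{ic}\qquad\text{for }i'\ne i.\tag{9}$$

Let $(l_c,r_c)$ be the projection of $\mathcal E$ on objective $c$. Call $i$ *$c$-bad* if $e_{ic}>a$ and $l_c-e_{ic}<\mu_{ic}<r_c$. Suppose $i$ and $i'$ are both $c$-bad, with $\mu_{ic}<\mu_{i'c}$. Then (8) gives

$$\mu_{i'c}-\mu_{ic}<2\sqrt{2s}\,a+e_{ic}<(2\sqrt2+1)\sqrt s\,e_{ic},$$

which contradicts (9). So at most two systems are bad, one for each objective. Add $\kappa/a^2=8\kappa u_j$ to the allocation of each. Their half-widths become at most $a$.

Take $x\in\mathcal E$, and take $i$ as in (7). On each objective $c$, one of two cases holds. Either the half-width of $i$ is now at most $a$, or $e_{ic}>a$ and $i$ is not $c$-bad. In the second case, $\mu_{ic}<x_c<r_c$ forces $\mu_{ic}+e_{ic}\le l_c<x_c$. In both cases $\mathcal E_i(n_i)$ lies strictly below $x$ on objective $c$. Hence $R_j\ge1$.

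By (6), the additions for $j$ cost at most $16s^2u_j\le4sn_j^*$. Making them for every deficient $j$ gives a feasible SCORE allocation with total at most $16sX+8sY\le16\sqrt\kappa\,T^*$. □

## E PROOF OF THEOREM 5.2

We use corner problems with the stated covariance. Note that $\rho\le0$ and $2(1+\rho)\le4/\kappa$. For $M>1$, let $\mu=(1,-1+M^{-1/2})$. A system $j$ with mean $\mu$ satisfies

$$K_j(n)\le2n_j+n_1/M,\tag{10}$$

$$K_j(n)\ge(1/n_j+1/n_2)^{-1},\tag{11}$$

$$K_j(n)\ge M^{-1}\big(4/(\kappa n_j)+1/n_1+1/n_2\big)^{-1}.\tag{12}$$

For (10), move $j$ by $(-1,1)$ at cost $2n_j/(1-\rho)$, and raise $x_{1h}$ to $M^{-1/2}$ at cost $n_1/M$. For (11), apply Lemma 2.2(c) to $x_{jg}-x_{2g}$. For (12), apply it to $x_{jg}+x_{jh}-x_{2g}-x_{1h}$.

### E.1 Proof of Part (a)

Every loss is at least $1$, so we may assume $\kappa>8$. Put $M=\sqrt{\kappa/8}$. For small $t>0$, take non-Pareto systems $A$ and $B$ with means $t(1,-1)$ and $t\mu$.

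The complement of $\mathcal U$ is the union of the quadrant $\{y\le0\}$ and the half-planes $\{y_g\le-2\}$ and $\{y_h\le-2\}$. Moving $A$ by $-t(1,\rho)$ reaches the quadrant with $Q_A=t^2$, so $u_A\ge t^{-2}$.

On the quadrant, Lemma 2.2(c) applied to $y_g+y_h$ gives $Q_B\ge\kappa t^2/(4M)$. On the half-planes, $Q_B\ge1$. Thus $u_B\le4M/(\kappa t^2)$ for small $t$.

SCORE therefore has $n_A\ge\kappa n_B/(4M)=2Mn_B$. By (10), feasibility requires

$$|n|\ge n_A+n_1\ge M(2n_B+n_1/M)\ge Mt^{-2}.$$

Bound (11) uses only the $g$-mean, so it applies to $A$ as well. Taking $n_A=n_B=n_2=2t^{-2}$ shows that $T^*\le6t^{-2}+O(1)$. As $t\to0$, the lower bound on the loss tends to $M/6>\sqrt\kappa/17$. □

### E.2 Proof of Part (b)

Let $\nu=\min\{N,\kappa\}$. We may assume that $\nu\ge8$ and that the loss is bounded. Put $M=q=\sqrt{\nu/2}\ge2$ and $J=\lfloor\nu\rfloor-1$.

By Lemma A.1, choose a large $\ell$ satisfying (2). Take $J$ systems of type $\ell$, one system $B$ of type $\ell+1$, and $N-J-1$ systems of type $0$. Since $J+q\ge\nu=2q^2$, we have $1+J/q\ge2q$. By (2) and (10), every feasible allocation following the rule satisfies

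$$|n|\ge n_1+\frac{2q\,n_B}{1+\varepsilon}\ge\frac{q^{\ell+2}}{1+\varepsilon}.$$

For comparison, set $n_1=n_2=4q^{\ell+1}$ and $n_B=2q^{\ell+1}$. Give $8q^{\ell+1}/\kappa$ to each type $\ell$ system and $2$ to each type $0$ system. Then $K_j\ge1$ for type $\ell$ by (12), and for the other systems by (11). Since $J\le\kappa$, we get $T^*\le18q^{\ell+1}+O(1)$.

Letting $\ell\to\infty$ and then $\varepsilon\to0$, the lower bound on the loss tends to $q/18>\sqrt\nu/26$. □

## F PROOF OF THEOREM 6.1

Implied constants in this appendix depend only on $d$.

### F.1 Upper Bound

Use §D.1 with $s=\kappa^{(d+1)/(d+3)}$, and start from $n_i=n_i^*$. Fix a deficient $j$. Cut the projections of $\mathcal E$ on objectives $2,\dots,d$ into intervals of length at most $a/2$. By (8), this divides $\mathcal E$ into $O((\kappa/s)^{(d-1)/2})$ columns.

In each nonempty column, choose a point $x^\circ$ whose first coordinate is within $a/2$ of the infimum over that column. Let $i$ be the system that (7) provides for $x^\circ$. Every $x$ in the column satisfies

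$$\mu_i<x^\circ-a\mathbf 1\le x-(a/2)\mathbf 1.$$

Add $4\kappa/a^2=16d\kappa u_j$ to $n_i$, which makes its half-widths at most $a/2$. Doing this for all columns gives $R_j\ge1$. By (6), the additions for $j$ cost

$$O\big(\kappa(\kappa/s)^{(d-1)/2}\,n_j^*/s\big)=O(sn_j^*).$$

Summing over $j$ gives a feasible SCORE allocation with total $O(sT^*)$. □

### F.2 Lower Bound

It suffices to treat $\kappa=D^{d+2}$ for integers $D\ge5$. Put $m=d-1$, $L=D^d$, and $\varepsilon=1/(3mD)$. Write $y\in\mathbb R^m$ for the first $m$ objectives. Define

$$H=\{y:\mathbf 1^\top y=0\},\qquad v=(1,-1,0,\dots,0),\qquad\Lambda=\{\lambda\in\mathbb Z^m\cap H:\lambda\le3D\mathbf 1\}.$$

Then $|\Lambda|=O(D^{d-2})$. Each $\lambda\in\Lambda$ has $\|\lambda\|_\infty\le3(m-1)D$, so $|\varepsilon\lambda_1|<1$. Fix $\Gamma>3mD+\sqrt\kappa+2$.

List the Pareto systems in the following order, and give the $i$th listed system mean $i$ on the last objective.

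1. *Lattice systems* $\lambda\in\Lambda$, in nondecreasing order of $\lambda_1$. The $y$-mean is $\lambda-\varepsilon\lambda_1\mathbf 1$. The covariance has eigenvalue $\kappa$ along $v$ and $1$ in all orthogonal directions.
2. One *deep system*, with $y$-mean $-D\mathbf 1$ and identity covariance.
3. *Guards* $c=1,\dots,m$, with identity covariance. The $y$-mean of guard $c$ is $3D$ in coordinate $c$ and $-\Gamma$ elsewhere.

There are two non-Pareto systems, both with mean $p+2$ on the last objective. System $A$ has identity covariance, and its $y$-mean is that of guard $1$ plus $L^{-1/2}\mathbf 1$. System $B$ has $y$-mean $3\cdot\mathbf 1$. Its covariance has eigenvalue $\kappa$ on $H$ and $1$ in all orthogonal directions.

*Step 1: $T^*=O(L)$.* Give $4/\varepsilon^2$ to each lattice system and $4L$ to every other system. The total is $O(L)$. We check feasibility by Lemma 2.2(b).

Within its ellipsoid, a lattice system moves by at most $\sqrt\kappa$ along $v$, plus a vector of norm less than $\varepsilon/2$. System $B$ moves by less than $D/2$. Every other system moves by less than $L^{-1/2}/2$. All last coordinates move by less than $1/2$, so a Pareto system $i$ can weakly dominate another, $i'$, only if $i$ is listed first. We exclude $y_i\le y_{i'}$ in four cases.

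- Both are lattice systems, with $\lambda_1<\lambda_1'$. Then $\mathbf 1^\top(y_{i'}-y_i)<-m\varepsilon+\sqrt m\,\varepsilon<0$.
- Both are lattice systems, with $\lambda_1=\lambda_1'$. Then $\lambda_c'-\lambda_c\le-1$ for some $c\ge2$. If $c\ge3$, coordinate $c$ of $y_{i'}-y_i$ is negative. If $c=2$, the sum of its first two coordinates is negative, since motion along $v$ does not affect that sum.
- System $i'$ is the deep system. Then $\mathbf 1^\top(y_{i'}-y_i)<-mD+m+\sqrt m<0$.
- System $i'$ is a guard. In some coordinate its mean is $-\Gamma$, while the mean of $i$ is at least $-3mD$. The choice of $\Gamma$ keeps this gap open.

Thus $R_0\ge1$. The ellipsoid of guard $1$ lies strictly below that of $A$, and the ellipsoid of the deep system lies strictly below that of $B$. The allocation is therefore feasible. These comparisons also confirm that the listed systems form the Pareto set and that Assumption 2 holds.

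*Step 2: SCORE has $n_A\ge Ln_B$.* Guard $1$ is the only Pareto system that dominates $A$. Lowering the first coordinate of $A$ by $L^{-1/2}$ therefore leaves $\mathcal U$, so $u_A\ge L$.

Next take any point of $\mathcal E_B(1)$. Its last coordinate exceeds $p$, all of its $y$-coordinates exceed $-\Gamma$, and their average $\bar y$ exceeds $2$. If some $y_c>3D$, then guard $c$ strictly dominates the point. Otherwise, round each coordinate of $y-\bar y\mathbf 1$ up or down so that the sum remains zero. This gives $\lambda\in\Lambda$ with

$$\lambda-\varepsilon\lambda_1\mathbf 1<y-\bar y\mathbf 1+2\cdot\mathbf 1<y.$$

Hence $\mathcal E_B(1)\subset\mathcal U$, and $u_B\le1$.

*Step 3: every feasible $n$ with $n_A\ge Ln_B$ has $|n|=\Omega(L^2)$.* There are $D^{d-2}$ points $\lambda\in\Lambda$ with $D+3\le\lambda_c\le2D+2$ for all $c\ge2$. For any such $\lambda$, move $B$ to $y=\lambda+3\cdot\mathbf 1$. The cost is

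$$n_B\|\lambda\|_2^2/\kappa\le9m^3n_B/L.$$

Since $y_1\le-D$ and $y\le3D\mathbf 1$, neither the deep system nor any guard strictly dominates the new point. A lattice system $\lambda'$ that does must satisfy $\lambda'\le\lambda+3\cdot\mathbf 1$. Both vectors sum to zero, so $\|\lambda'-\lambda\|_\infty\le3m$.

Move each such lattice system by $(3m+4)v$. Its first coordinate becomes at least $y_1$, so the resulting configuration lies in $\mathcal M_B$. Feasibility gives

$$\frac{9m^3n_B}{L}+\frac{2(3m+4)^2}{\kappa}\sum_{\lambda'\in\Lambda:\ \|\lambda'-\lambda\|_\infty\le3m}n_{\lambda'}\ \ge\ 1 .$$

If the first term is at least $1/2$, then $n_A\ge Ln_B=\Omega(L^2)$. Otherwise each of the $D^{d-2}$ sums is $\Omega(\kappa)$. A lattice system appears in at most $(6m+1)^m$ of these sums, so $|n|=\Omega(\kappa D^{d-2})=\Omega(L^2)$.

By Steps 1–3, the loss of SCORE is $\Omega(L)=\Omega(\kappa^{d/(d+2)})$. □
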